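# A Short Proof of Strong Convergence for an Inertial Relaxed CQ Algorithm with Two Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suebcharoen, Suparatulorn, Chaobankoh, Kunwai and Mouktonglang showed that their inertial viscosity-type CQ algorithm converges strongly to a solution of a consistent split feasibility problem. We give a short, self-contained proof under their conditions on the parameters and subdifferentials, for every infinite run of the algorithm in a Hilbert space. An example shows that completeness of this space, which their statement leaves implicit, cannot be omitted. The proof examines one inequality at the steps where the squared error fails to shrink by a prescribed factor. It needs no preliminary bound on the iterates, and it uses neither Xu's lemma, nor Maingé's lemma, nor any lemma derived from them.

**Keywords:** split feasibility problem; CQ algorithm; inertial technique; viscosity approximation; strong convergence

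**MSC:** 47J25; 65K05; 65K10

## 1. Introduction

In what follows, $X$ is a real Hilbert space, $Y$ is a real inner product space, and $A:X\to Y$ is a bounded linear operator with adjoint $A^*$. For closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega:=\{x\in C: Ax\in Q\}. \tag{1}$$

We always assume that $\Omega\ne\emptyset$. The basic method for the SFP is the CQ algorithm of Byrne [2],

$$x_{n+1}=P_C[x_n-tA^*(I-P_Q)Ax_n],\qquad 0<t<2/\|A\|^2 .$$

In 2004, Yang [3] considered level sets $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le 0\}$ of lower semi-continuous convex functions $c:X\to\mathbb R$ and $q:Y\to\mathbb R$. He replaced them at step $n$ by the half-spaces

$$\begin{aligned}C_n&=\{x\in X: c(p_n)\le\langle\lambda_n,p_n-x\rangle\}, &&\lambda_n\in\partial c(p_n),\\ Q_n&=\{y\in Y: q(Ap_n)\le\langle\eta_n,Ap_n-y\rangle\}, &&\eta_n\in\partial q(Ap_n),\end{aligned}\tag{2}$$

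where $p_n$ is the current point. These contain $C$ and $Q$ by the subgradient inequality. We write

$$f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2,\qquad \nabla f_n(x)=A^*(I-P_{Q_n})Ax. \tag{3}$$

Later, López et al. [4] gave step sizes that do not involve $\|A\|$, and Ma and Liu [5] combined an adaptive step size bounded away from zero with inertia and Halpern iteration. In 2024, Suebcharoen et al. [6] used two such step sizes together with the viscosity method of Moudafi [7]. Their algorithm (IVTCQA) is recalled in Section 3, and their main result [6, Theorem 1] is its strong convergence.

The proof in [6] first shows that the iterates are bounded. It then treats two cases, using Xu's lemma [8] when the error is eventually monotone and Maingé's lemma [9] when it is not. Shorter presentations of this type of argument are known. Saejung and Yotkaew [10] and He and Yang [11] moved the two cases into lemmas on real sequences; see [12,13] for applications. Another approach, found for example in Yao et al. [14], divides the residual by the anchoring parameter $\alpha_n$ and bounds an upper limit before applying Xu's lemma. These arguments still begin with a boundedness proof and end with a lemma on recursive inequalities.

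In this article, we remove both of those stages. Let $d_n$ be the distance from $x_n$ to the expected limit. For a suitable $\sigma>0$, we consider only the indices at which

$$d_n^2<(1+\sigma\alpha_n)\,d_{n+1}^2 .$$

At these indices, a single inequality gives boundedness, vanishing residuals, and finally $d_{n+1}\to0$. At all other indices, the error contracts by definition.

The closest earlier idea is Maingé's use of the indices where the error increases [9]. Ours are the indices where the weighted error $d_n^2\prod_{k<n}(1+\sigma\alpha_k)$ increases, and this weight is what makes Xu's lemma unnecessary. The division by $\alpha_n$ is as in [14]. Related arguments, in which a step either ends near the target or makes progress, appear in Yamada and Ogura [15] and Barros et al. [16, Lemma 3.1]. In [16, Lemma 2.13], an auxiliary real sequence is also bounded by inspecting the indices where it increases. The two step size estimates we need come from [5,6] and are proved again here.

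Section 2 lists the standard facts we use, and Section 3 contains the whole proof. Section 4 treats signal recovery and gives two examples that explain how the theorem of [6] must be read.

## 2. Preliminaries

Only Banach's fixed-point theorem and the following textbook facts are needed (see [17]).

**Proposition 1.**

(i) *For $v_1,v_2,v_3\in X$ and $t_1,t_2,t_3\ge0$ with $t_1+t_2+t_3=1$,*

$$\|t_1v_1+t_2v_2+t_3v_3\|^2\le t_1\|v_1\|^2+t_2\|v_2\|^2+t_3\|v_3\|^2-t_2t_3\|v_2-v_3\|^2. \tag{4}$$

(ii) *If $K$ is a nonempty closed convex subset of $X$, or one of the sets $Q_n$, then the metric projection $P_K$ exists, is nonexpansive, and satisfies*

$$\langle v-P_Kv,\;z-P_Kv\rangle\le0\quad\text{for all } v \text{ and all } z\in K. \tag{5}$$

(iii) *Bounded sequences in $X$ have weakly convergent subsequences, and lower semi-continuous convex functions on $X$ are weakly lower semi-continuous.*

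## 3. Main Result

We work under the following requirements.

- **(R1)** $A:X\to Y$ is bounded and linear with adjoint $A^*$, and $\Omega\neq\emptyset$.
- **(R2)** $C_n$, $Q_n$, $f_n$ and $\nabla f_n$ are given by (2) and (3), with $p_n\in\{x_n,\omega_n\}$. The subdifferentials $\partial c$ and $\partial q$ are bounded on bounded sets.
- **(R3)** $g:X\to X$ is a $\varrho$-contraction, where $0\le\varrho<1$.
- **(R4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\chi_n\ge0$, and $\chi_n\|x_n-x_{n-1}\|/\alpha_n\to0$.
- **(R5)** $\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, and $0<\gamma<\gamma_n<\gamma^*<1$ for some constants $\gamma,\gamma^*$.
- **(R6)** $\phi_n,\phi_n^*\ge1$ and $\psi_n,\psi_n^*\ge0$, and the sequences $\phi_n-1$, $\phi_n^*-1$, $\psi_n$, $\psi_n^*$ are summable.

For a Hilbert space $X$, these include the setting of [6], where $g=\nabla h$ for a function $h$. In [6], the half-spaces are defined at $x_n$ but used at $\omega_n$ in the proof; (R2) allows either choice.

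> **Algorithm 1** (IVTCQA [6])
>
> **Initialization:** Choose $x_0,x_1\in X$, $\tau_1,\nu_1>0$ and $\delta,\mu\in(0,2)$. For $n\ge1$, perform the following steps.
>
> **Step 1.** $\omega_n=x_n+\chi_n(x_n-x_{n-1})$ and $\zeta_n=\omega_n-\tau_n\nabla f_n(\omega_n)$.
>
> **Step 2.** $\vartheta_n=P_{C_n}[\zeta_n-\nu_n\nabla f_n(\zeta_n)]$.
>
> **Step 3.** $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_n\vartheta_n$.
>
> **Step 4.**
> $$\tau_{n+1}=\min\Big\{\frac{2\delta f_n(\omega_n)}{\|\nabla f_n(\omega_n)\|^2},\ \phi_n\tau_n+\psi_n\Big\},\qquad \nu_{n+1}=\min\Big\{\frac{2\mu f_n(\zeta_n)}{\|\nabla f_n(\zeta_n)\|^2},\ \phi_n^*\nu_n+\psi_n^*\Big\},$$
> where a fraction with zero denominator is read as $+\infty$.

The version in [6] stops when $\vartheta_n=\zeta_n$. We omit this test (see Example 3). Every infinite run with the test is also a run of Algorithm 1.

Two estimates precede the theorem. Both assume (R1)–(R6).

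**Lemma 1.** *The sequences $\{\tau_n\}$ and $\{\nu_n\}$ converge to positive limits $\tau$ and $\nu$.*

**Proof.** We have $\|\nabla f_n(x)\|^2\le2\|A\|^2f_n(x)$ and $\phi_n\tau_n+\psi_n\ge\tau_n$. By induction, $\tau_n\ge m:=\min\{\tau_1,\delta/(1+\|A\|^2)\}>0$. Hence

$$\log\tau_{n+1}-\log\tau_n\le\log(\phi_n+\psi_n/m)\le\phi_n-1+\psi_n/m .$$

The right side is summable. Subtracting its partial sums from $\log\tau_n$ leaves a nonincreasing sequence that is bounded below, so $\log\tau_n$ converges. The same argument applies to $\nu_n$. $\square$

**Lemma 2.** *There is $\kappa>0$ such that, for all large $n$ and all $r\in\Omega$,*

$$\|\vartheta_n-r\|^2\le\|\omega_n-r\|^2-\kappa f_n(\omega_n). \tag{6}$$

**Proof.** Since $Ar\in Q_n$, inequality (5) gives, for every $x\in X$,

$$\langle\nabla f_n(x),x-r\rangle=\langle(I-P_{Q_n})Ax,\;Ax-Ar\rangle\ge2f_n(x).$$

Step 4 gives $\tau_{n+1}\|\nabla f_n(\omega_n)\|^2\le2\delta f_n(\omega_n)$. Expanding the square, we obtain

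$$\|\zeta_n-r\|^2\le\|\omega_n-r\|^2-2\tau_n\Big(2-\frac{\delta\tau_n}{\tau_{n+1}}\Big)f_n(\omega_n).$$

By Lemma 1, the coefficient of $f_n(\omega_n)$ eventually exceeds $\kappa:=\tau(2-\delta)>0$. The same computation with $\nu_n$ and $\mu$ shows that $\|\zeta_n-\nu_n\nabla f_n(\zeta_n)-r\|\le\|\zeta_n-r\|$ for large $n$. Since $P_{C_n}$ is nonexpansive and fixes $r$, (6) follows. $\square$

**Theorem 1.** *Let $X$ be a real Hilbert space and assume (R1)–(R6). Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $s$ with $s=P_\Omega(g(s))$.*

**Proof.** The set $\Omega$ is nonempty, closed and convex, so the contraction $P_\Omega\circ g$ has a unique fixed point $s$. Put

$$u=g(s)-s,\qquad d_n=\|x_n-s\|,\qquad e_n=\|\omega_n-x_n\|,\qquad \sigma=(1-\varrho^2)/3 .$$

Then $e_n/\alpha_n\to0$ by (R4), and $\langle u,z-s\rangle\le0$ for all $z\in\Omega$ by (5).

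*One inequality.* Step 3 can be written as

$$x_{n+1}-s-\alpha_nu=\alpha_n(g(x_n)-g(s))+\beta_n(x_n-s)+\gamma_n(\vartheta_n-s).$$

Taking squared norms, dropping $\alpha_n^2\|u\|^2$ on the left and using (4), we get

$$d_{n+1}^2-2\alpha_n\langle u,x_{n+1}-s\rangle\le(\varrho^2\alpha_n+\beta_n)d_n^2+\gamma_n\|\vartheta_n-s\|^2-\beta_n\gamma_n\|\vartheta_n-x_n\|^2 .$$

For large $n$ we have $e_n\le\sigma\alpha_n<1$. Since $2d_n\le d_n^2+1$, it follows that

$$\|\omega_n-s\|^2\le(d_n+e_n)^2\le(1+\sigma\alpha_n)d_n^2+2e_n .$$

Now use (6) and $\varrho^2\alpha_n+\beta_n+\gamma_n=1-3\sigma\alpha_n$. For large $n$,

$$d_{n+1}^2+R_n\le(1-2\sigma\alpha_n)d_n^2+2\alpha_n\langle u,x_{n+1}-s\rangle+2e_n, \tag{7}$$

where $R_n:=\gamma_n\big(\kappa f_n(\omega_n)+\beta_n\|\vartheta_n-x_n\|^2\big)\ge0$.

*Steps that do not contract end near $s$.* Let

$$S=\{n: d_n^2<(1+\sigma\alpha_n)d_{n+1}^2\}.$$

We claim that if $S$ is infinite, then $d_{n+1}\to0$ along $S$. All limits and bounds in the proof of this claim are taken along $S$.

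For $n\in S$, we have $(1-2\sigma\alpha_n)d_n^2\le(1-\sigma\alpha_n)d_{n+1}^2$. Thus (7), divided by $\alpha_n$, gives

$$\sigma d_{n+1}^2+\frac{R_n}{\alpha_n}\le2\langle u,x_{n+1}-s\rangle+o(1). \tag{8}$$

The right side is at most $2\|u\|d_{n+1}+o(1)$. Therefore $d_{n+1}$ and $R_n/\alpha_n$ are bounded, and so is $d_n$, by the definition of $S$. In particular, $R_n\to0$. Since $\gamma_n>\gamma$ and $\liminf\beta_n\ge1-\gamma^*>0$, we obtain $f_n(\omega_n)\to0$ and $\vartheta_n-x_n\to0$. Consequently,

$$x_{n+1}-x_n=\alpha_n(g(x_n)-x_n)+\gamma_n(\vartheta_n-x_n)\to0 .$$

The points $x_{n+1}$, $\vartheta_n$, $\omega_n$ and $p_n$ are thus bounded, and their mutual distances tend to zero. By (R2), $\lambda_n$ and $\eta_n$ are bounded. From $\vartheta_n\in C_n$ and $P_{Q_n}A\omega_n\in Q_n$,

$$c(p_n)\le\|\lambda_n\|\,\|p_n-\vartheta_n\|\to0,\qquad q(Ap_n)\le\|\eta_n\|\Big(\|A\|\,\|p_n-\omega_n\|+\sqrt{2f_n(\omega_n)}\Big)\to0 .$$

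The functions $c$ and $q\circ A$ are weakly lower semi-continuous, so every weak cluster point of $\{x_{n+1}\}_{n\in S}$ lies in $\Omega$. By Proposition 1(iii), it follows that $\limsup\langle u,x_{n+1}-s\rangle\le0$. Now (8) proves the claim.

*Conclusion.* Let $\varepsilon>0$. Whether $S$ is finite or infinite, there is $N$ such that $d_{n+1}^2\le\varepsilon$ for all $n\in S$ with $n\ge N$. By the definition of $S$, every $n\ge N$ then satisfies $d_{n+1}^2\le\max\{\varepsilon,\ d_n^2/(1+\sigma\alpha_n)\}$. By induction,

$$d_{n+1}^2\le\max\Big\{\varepsilon,\ \frac{d_N^2}{\prod_{k=N}^n(1+\sigma\alpha_k)}\Big\}.$$

The product is at least $\sigma\sum_{k=N}^n\alpha_k$, which tends to infinity. Hence $\limsup d_n^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to s$. $\square$

## 4. Exemplifications

None of the following examples is used in the proof above.

**Example 1** (signal recovery). Let $A$ be an $M\times N$ matrix, $c(x)=\|x\|_1-\varsigma$ and $q(y)=\|y-b\|_2$. Suppose that $Ax=b$ has a solution with $\|x\|_1\le\varsigma$. The subgradients of $c$ and $q$ have norms at most $\sqrt N$ and $1$, so (R1) and (R2) hold. Take $g(x)=0.9x$, as in [6]. By the variational characterization of $P_\Omega$, the equation $s=P_\Omega(0.9s)$ is equivalent to $s=P_\Omega(0)$. Under (R4)–(R6), the iterates therefore converge to the feasible signal of least Euclidean norm.

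**Example 2** (completeness of $X$ is needed). The spaces in [6] are introduced as inner product spaces, although the proof there uses weak compactness and Banach's theorem. Without completeness, the statement is false.

Let $X=Y$ be the space of real polynomials, with

$$\langle v,w\rangle=v(0)w(0)+\int_0^1v(t)w(t)\,dt,\qquad (Av)(t)=t\,v(t).$$

Then $A=A^*$ is injective and $\|A\|\le1$. Take $c\equiv-1$ and $q=\|\cdot\|$, so that $C_n=X$, $\Omega=\{0\}$ and $s=0$. Let $h=\langle\mathbf 1,\cdot\rangle$, so that $g=\nabla h$ is identically the constant polynomial $\mathbf 1$. Choose $x_0=x_1=\mathbf 1$, $\chi_n=0$, $\alpha_n=1/(n+1)$, $\gamma_n=1/4$, $\delta=\mu=1$, $\tau_1=\nu_1=1/2$, $\phi_n=\phi_n^*=1$ and $\psi_n=\psi_n^*=0$.

Every value of $\nabla f_n$ lies in the range of $A$ and so vanishes at $t=0$. Hence $x_{n+1}(0)=\alpha_n+(1-\alpha_n)x_n(0)$, which gives $x_n(0)=1$. Thus $\|x_n-s\|\ge1$ for all $n$.

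The stopping test of [6] is never met in this run. Indeed, $\eta_n=Ax_n/\|Ax_n\|$, $Q_n=\{y:\langle\eta_n,y\rangle\le0\}$, and

$$\langle\eta_n,A\zeta_n\rangle=(1-\tau_n\|A\eta_n\|^2)\|Ax_n\|>0 .$$

So $\nabla f_n(\zeta_n)$ is a positive multiple of $A\eta_n\neq0$, and $\vartheta_n\ne\zeta_n$.

**Example 3** (the stopping test). Let $X=Y=\mathbb R$, $A=I$, $c\equiv-1$, $q(y)=y^2-1$, $x_0=x_1=2$ and $\tau_1=1$. Then $Q_1=(-\infty,5/4]$ and $\vartheta_1=\zeta_1=5/4$, whereas $\Omega=[-1,1]$. Contrary to [6, Proposition 3], the equality $\vartheta_n=\zeta_n$ does not imply $\vartheta_n\in\Omega$. This is why Algorithm 1 continues in that situation.

## 5. Conclusions

We proved the strong convergence theorem of [6] for a consistent SFP with a Hilbert domain space, under (R1)–(R6) and for all infinite runs. After the two step size estimates, the proof consists of inequality (7), one weak compactness argument along the set $S$, and a one-line induction. Boundedness is needed only along $S$, where it follows from the inequality that also identifies the limit.
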